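# A SHORT PROOF OF THE KORÁNYI–MACGIBBON THEOREM ON LEAST FAVORABLE PRIORS UNDER ORDER CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Korányi and MacGibbon found the asymptotically least favorable prior, under quadratic loss, for a normal mean confined to the intersection of a large ball with a chamber of a finite reflection group. We give a short proof of their theorem that treats all finite reflection groups at once. We show (1) that the Macdonald–Mehta integral, which gives the normalizing constant, follows from a known shift of contour and the Phragmén–Lindelöf principle, without Dunkl operators or the classification of the groups, (2) that the eigenfunction and the statistical assertions require little more than integration by parts, and (3) that a second order asymptotically minimax estimator can be written in closed form.

*AMS classification:* Primary 62C20; secondary 20F55; 33C67; 33C10

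*Keywords:* Least favorable prior distribution; Minimax risk; Reflection groups; Macdonald–Mehta integral

**RÉSUMÉ.** – Nous donnons une preuve courte et uniforme du théorème de Korányi et MacGibbon sur la loi *a priori* asymptotiquement la moins favorable, sous perte quadratique, pour une moyenne gaussienne contrainte à l'intersection d'une grande boule et d'une chambre d'un groupe fini de réflexions. L'étape principale est un calcul de l'intégrale de Macdonald–Mehta par le principe de Phragmén–Lindelöf.

## 1. Introduction

The components of an unknown mean vector are often known to be positive, or ordered, or both. Each of these constraints places the vector in a chamber of a finite reflection group. When its length is bounded as well, one may ask how much this information lowers the worst-case error of estimation, and which prior distribution makes estimation hardest.

We first fix the terminology. Let $\Omega\subset\mathbb R^n$ be bounded, open and convex. We observe $X=\omega+Z$, where $Z$ is standard normal in $\mathbb R^n$ and $\omega\in t\overline\Omega$. An estimator is a measurable map $\delta:\mathbb R^n\to\mathbb R^n$. Its risk and the minimax risk are
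$$R(\delta,\omega)=E|\delta(\omega+Z)-\omega|^2,\qquad \rho(t\Omega)=\inf_\delta\sup_{\omega\in t\overline\Omega}R(\delta,\omega).$$
The Bayes risk of a prior $\pi$ on $t\overline\Omega$ is $r(\pi)=\inf_\delta\int R(\delta,\omega)\,\pi(d\omega)$, so $r(\pi)\le\rho(t\Omega)$. A prior that maximizes $r$ is called least favorable.

Levit [11], Berkin and Levit [2] and Bickel [3] discovered that, as $t\to\infty$, this problem is governed by the principal Dirichlet eigenfunction of $\Omega$. Korányi and MacGibbon [10] took $\Omega$ to be the part of the unit ball lying in a chamber of a finite reflection group $W$. Their main result [10, Theorem 2.2] gives the asymptotically least favorable density. It is an explicit constant times the square of the product of a radial Bessel factor and a polynomial $\Pi$, the product of the linear forms defining the mirrors of $W$.

Their proof has three parts. The eigenfunction is selected from the complete spectral decomposition of the ball by antisymmetrization, as in Bérard and Besson [1]. Its statistical meaning comes from a general theorem, quoted without proof. The constant comes from the value of $E\,\Pi(Z)^2$, quoted from Macdonald [12] and from Steinberg's appendix to [7].

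The constant is the hard part. Steinberg's evaluation is short, but it applies to Weyl groups. For general $W$ the value is a case of the formula for $E|\Pi(Z)|^{2s}$ conjectured by Macdonald [13]. Opdam [14,15] proved that formula, relying on a computer calculation of Garvan for $H_3$ and $H_4$. The simplest proof known to us that covers every $W$ is Etingof's [4]. It derives a recurrence in $s$ from Dunkl operators and restricts the roots of its coefficient using rational Cherednik algebras. It then locates these roots modulo integers by a shift of contour, and removes the remaining ambiguity by computing a second derivative through a reduction to rank two.

We keep two steps of Etingof's proof: the shift of contour, for which he credits Cherednik, and the first derivative at $s=0$ [4, Propositions 4.8 and 4.10]. Our observation is that a growth estimate replaces all the others. If the contour is shifted in the direction in which $\Pi$ is largest, the trivial bounds for the shifted and unshifted integrals match, and the Phragmén–Lindelöf principle gives the formula. We have not found this argument in the literature. Feigin, Hallnäs and Veselov [5, Section 4] go in the opposite direction and evaluate the shifted integral from the known formula.

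The other two parts are shortened by classical devices. Jacobi's substitution shows that a positive eigenfunction is principal, so no spectral decomposition is needed. The risk is bounded below by the van Trees argument [6] and above by Stein's identity [16]. The limit of the least favorable priors is identified by testing against vector fields, as in Huber's variational definition of Fisher information [8].

No result of [10] is assumed. The only substantial fact about reflection groups that we quote is the textbook factorization (1) of the Poincaré polynomial, which [4] also uses. Section 2 contains the whole proof of the main theorem. Section 3, which is not needed for it, treats the estimators.

## 2. The asymptotically least favorable prior on the part of a ball lying in a chamber

Let $W$ be a finite group generated by orthogonal reflections of $\mathbb R^n$. Let $\mathcal H$ be the set of all its reflecting hyperplanes, and put $N=|\mathcal H|$. Fix an open chamber $C$. For $H\in\mathcal H$, let $e_H$ be the unit normal with $(x|e_H)>0$ on $C$. Put
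$$\Pi(x)=\prod_{H\in\mathcal H}(x|e_H),\qquad \Omega=\{x\in C:|x|<1\}.$$
Since $W$ permutes $\mathcal H$, the function $|\Pi|$ is $W$-invariant.

We use two standard facts [9, §§1.7, 1.12, 3.15, 3.19]. First, $W$ acts simply transitively on the chambers. Second, if $\ell(w)$ is the number of hyperplanes separating $wC$ from $C$, then
$$\sum_{w\in W}q^{\ell(w)}=\prod_{l=1}^n\frac{q^{d_l}-1}{q-1},\qquad d_l=m_l+1. \tag{1}$$
Here $m_1,\dots,m_n$ are the exponents of $W$, with one zero for each dimension of the subspace fixed by $W$. Letting $q\to1$ gives $|W|=\prod d_l$, and comparing degrees gives $N=\sum m_l$.

Throughout, $c$ denotes a positive constant that may change from line to line.

**THEOREM 2.1** (the Macdonald–Mehta integral). – *For $\operatorname{Re}s\ge0$,*
$$E|\Pi(Z)|^{2s}=2^{-Ns}\prod_{l=1}^n\frac{\Gamma(1+d_ls)}{\Gamma(1+s)}.$$

*Proof.* – We may assume $N\ge1$. Write $F(s)$ for the left side, and put $A(s)=\prod_l\bigl(\Gamma(1+d_ls)/\Gamma(1+s)\bigr)$. By Hölder's inequality, $F$ is holomorphic for $\operatorname{Re}s>-1/(2N)$. Since $d_l\le2N$, the function $A$ is holomorphic and has no zeros in the same half-plane.

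*Step 1: $F/A$ is entire.* For $y\in C$ put
$$F^*(s)=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{(z|z)/2}\prod_H(z|e_H)^{-2s}\,dx,\qquad z=y+ix. \tag{2}$$
The scalar product is extended bilinearly. Each $(z|e_H)$ has positive real part, and we take principal powers. As $|e^{(z|z)/2}|=e^{(|y|^2-|x|^2)/2}$, the function $F^*$ is entire. It does not depend on $y\in C$, because $\partial/\partial y_j$ acts on the integrand as $-i\,\partial/\partial x_j$, and this derivative integrates to zero.

Let $s\neq0$ be purely imaginary. Each power in (2) then has modulus at most $e^{\pi|s|}$, so we may let $y\to0$ under the integral. For $x\in wC$, exactly $\ell(w)$ of the numbers $i(x|e_H)$ have argument $-\pi/2$, and the others have argument $\pi/2$. Summing over the chambers, and using (1) and $\Gamma(1+s)\Gamma(1-s)=\pi s/\sin\pi s$, we get
$$F^*(s)=\frac{F(-s)}{|W|}\sum_{w}e^{-i\pi s(N-2\ell(w))}=F(-s)\prod_{l}\frac{\sin\pi d_ls}{d_l\sin\pi s}=\frac{F(-s)}{A(s)A(-s)}.$$
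Thus $F(s)/A(s)$ and $F^*(-s)A(-s)$ agree on the imaginary axis, and hence for $|\operatorname{Re}s|<1/(2N)$. They therefore define a single entire function $\Phi$, with
$$\Phi(s)=F(s)/A(s),\qquad \Phi(-s)=F^*(s)A(s)\qquad(\operatorname{Re}s\ge0).$$

*Step 2: $\Phi$ is an exponential.* Let $M$ be the maximum of $\Pi^2$ on the sphere $|x|^2=2N$. By invariance it is attained at some $y_0\in C$. Put $D=\prod d_l^{d_l}$, and let $s=\sigma+i\tau$ with $\sigma\ge0$ and $|s|\ge1$. Stirling's formula gives
$$c^{-1}D^\sigma|(s/e)^{Ns}|\le|A(s)|\le c\,D^\sigma|(s/e)^{Ns}|. \tag{3}$$
The length and direction of $Z$ are independent, and $E|Z|^{2Ns}=2^{Ns}\Gamma(Ns+\frac n2)/\Gamma(\frac n2)$. Bounding the angular factor by its maximum and using Stirling's formula again, we obtain
$$|F(s)|\le\Bigl(\frac M{N^N}\Bigr)^{\sigma}\frac{|\Gamma(Ns+\frac n2)|}{\Gamma(\frac n2)}\le c\,|s|^nM^\sigma|(s/e)^{Ns}|. \tag{4}$$
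In (2) we have $|(z|e_H)^{-2s}|\le(y|e_H)^{-2\sigma}e^{\pi|\tau|}$. The choice $y=|s|^{1/2}y_0$ therefore gives
$$|F^*(s)|\le(M|s|^N)^{-\sigma}e^{N|s|+\pi N|\tau|}. \tag{5}$$

Consider the entire function $\Psi(s)=(D/M)^s\Phi(s)$. Since $|(s/e)^{Ns}|\le(|s|/e)^{N\sigma}$ and $|s|-\sigma\le|\tau|$, the bounds (3)–(5) yield
$$|\Psi(s)|\le c\,|s|^n,\qquad|\Psi(-s)|\le c\,e^{5N|\tau|}.$$
On each of the two quadrants $\sigma\ge0$, $\pm\tau\ge0$, the function $\Psi(-s)/(1+s)^n$ is thus $O(e^{5N|s|})$. It is bounded on the imaginary edge by the first inequality, and on the real edge by the second. The Phragmén–Lindelöf principle [17, §5.61] says that such a function is bounded on the whole quadrant.

So $\Psi$ has polynomial growth in the plane and is a polynomial. Being bounded on the negative real axis, it is the constant $\Psi(0)=1$. Hence $F(s)=(M/D)^sA(s)$.

*Step 3: the base.* Each $(Z|e_H)$ is standard normal, and $\sum(d_l-1)=N$. Differentiating at $0$ therefore gives
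$$\log(M/D)=F'(0)-A'(0)=N\bigl(E\log Z_1^2-\Gamma'(1)\bigr).$$
So $M/D=\kappa^N$ for an absolute constant $\kappa$. For $W=\{\pm1\}$ acting on $\mathbb R$ we have $F(1)=1$ and $A(1)=2$. Hence $\kappa=\frac12$. $\square$

We now come to the main theorem. Put $\nu=N+\frac{n-2}2$. Let $k$ be the first positive zero of the Bessel function $J_\nu$, and let $\lambda=k^2$. Define
$$f(r)=r^{-\nu}J_\nu(kr),\qquad v(x)=\sqrt{c_\Omega}\,f(|x|)\,\Pi(x),\qquad c_\Omega=\frac{2^{2N}\,\Gamma(\nu+1)}{\pi^{n/2}J_{\nu+1}(k)^2\prod_{l}m_l!}.$$
Let $g_\Omega=v^2$ on $\Omega$ and $g_\Omega=0$ elsewhere. Let $G_t$ be the measure with density $g_t(\omega)=t^{-n}g_\Omega(\omega/t)$.

**THEOREM 2.2** (Korányi–MacGibbon). – *For every finite reflection group $W$, the function $g_\Omega$ is the asymptotically least favorable density on $\Omega$. More precisely:*

(i) *$\int g_\Omega=1$. The smallest Dirichlet eigenvalue of $-\Delta$ on $\Omega$ is $\lambda$, and its eigenspace is spanned by $v$.*

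(ii) *As $t\to\infty$,*
$$n-4\lambda t^{-2}\le r(G_t)\le\rho(t\Omega)\le n-4\lambda t^{-2}+o(t^{-2}).$$

(iii) *Let $\pi_t$ be least favorable priors on $t\overline\Omega$, or more generally priors with $r(\pi_t)\ge r(G_t)-o(t^{-2})$. Then their images $\mu_t$ under $\omega\mapsto\omega/t$ converge weakly to $g_\Omega(x)\,dx$.*

*Proof.* – (i) Let $s_H$ be the reflection in $H\in\mathcal H$. It preserves the polynomial $\Pi(x)/(x|e_H)$ up to sign. The sign is $+$, because this polynomial does not vanish identically on $H$. So $\Pi$ is odd under every $s_H$, and so is $\Delta\Pi$. Thus $\Delta\Pi$ vanishes on $N$ hyperplanes and has degree less than $N$, which gives the classical identity $\Delta\Pi=0$.

Since $f$ is an even entire function, $v$ is smooth on $\mathbb R^n$. By the homogeneity of $\Pi$ and Bessel's equation,
$$\Delta\bigl(f(|x|)\Pi\bigr)=\Bigl(f''+\frac{2\nu+1}{|x|}f'\Bigr)\Pi=-\lambda f(|x|)\Pi.$$
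Also $v>0$ in $\Omega$ and $v=0$ on $\partial\Omega$. So $v$ is a positive Dirichlet eigenfunction.

For a vector field $\xi$, write $Q\xi=2\operatorname{div}\xi+|\xi|^2$. The field $\psi=2\nabla v/v$ satisfies
$$Q\psi=4\Delta v/v=-4\lambda\quad\text{in }\Omega. \tag{6}$$
For $u\in C_c^\infty(\Omega)$, integration by parts and (6) give
$$\int_\Omega v^2|\nabla(u/v)|^2=\int_\Omega\bigl|\nabla u-\tfrac12u\psi\bigr|^2=\int_\Omega\bigl(|\nabla u|^2-\lambda u^2\bigr).$$
By Fatou's lemma, the left side is at most the right side for all $u\in H_0^1(\Omega)$. So no eigenvalue is smaller than $\lambda$, and $u/v$ is constant for every eigenfunction $u$ belonging to $\lambda$.

For the normalization we use polar coordinates, as in [10]. Let $K$ be the integral of $\Pi^2$ over the unit sphere. Theorem 2.1 at $s=1$ gives
$$(2\pi)^{-n/2}\,2^\nu\,\Gamma(\nu+1)\,K=E\,\Pi(Z)^2=2^{-N}|W|\prod_lm_l!.$$
Lommel's integral $\int_0^1rJ_\nu(kr)^2dr=\frac12J_{\nu+1}(k)^2$ [18, §18.1] then gives
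$$\int g_\Omega=\frac{c_\Omega K}{2|W|}\,J_{\nu+1}(k)^2=1.$$

(ii) *Lower bound.* Let $\omega$ have law $G_t$ and be independent of $Z$, and put $S=\nabla\log g_t(\omega)$. Then
$$E|Z+S|^2=n+4t^{-2}\int_\Omega|\nabla v|^2=n+4\lambda t^{-2}.$$
The joint density $p(x,\omega)$ of $(X,\omega)$ is $C^1$ and has compact support in $\omega$. It satisfies $\nabla_\omega p=(x-\omega+S)p$. For any estimator $\delta$ of finite integrated risk, integration by parts in $\omega$ gives $E(\delta(X)-\omega\,|\,Z+S)=n$. Therefore
$$0\le E|\delta(X)-\omega-(Z+S)|^2=E|\delta(X)-\omega|^2-n+4\lambda t^{-2}.$$

*Upper bound.* Let $\xi$ be a $C^1$ field on $\mathbb R^n$ that grows at most polynomially, together with its derivative. For $\delta(x)=x+t^{-1}\xi(x/t)$, Gaussian integration by parts gives Stein's identity
$$R(\delta,t\theta)=n+t^{-2}E\,(Q\xi)(\theta+Z/t). \tag{7}$$
A field $\xi$ that is smooth near $\overline\Omega$ can be cut off so that it has compact support and is unchanged near $\overline\Omega$. Then (7) provides estimators with
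$$R(\delta,t\theta)=n+t^{-2}Q\xi(\theta)+o(t^{-2}),\quad\text{uniformly in }\theta\in\overline\Omega. \tag{8}$$

Fix $x_0\in\Omega$, and for $a>0$ put
$$T_ax=\frac{x+ax_0}{1+a},\qquad\psi_a=\frac{\psi\circ T_a}{1+a}.$$
By convexity $T_a\overline\Omega\subset\Omega$. So $\psi_a$ is smooth near $\overline\Omega$, and $Q\psi_a=-4\lambda(1+a)^{-2}$ there by (6). Now (8) gives
$$\limsup_{t\to\infty}t^2\bigl(\rho(t\Omega)-n\bigr)\le-4\lambda(1+a)^{-2},$$
and we let $a\to0$.

(iii) Since $\overline\Omega$ is compact, it suffices to identify an arbitrary weak limit point $\mu$ of $\mu_t$ as $t\to\infty$. By (ii), every estimator has integrated risk at least $n-4\lambda t^{-2}-o(t^{-2})$ under $\pi_t$. Integrating (8) against $\mu_t$ therefore gives
$$\int Q\xi\,d\mu\ge-4\lambda\quad\text{for every }\xi\text{ smooth near }\overline\Omega. \tag{9}$$

Let $q(x)$ be one of the functions $(x|e_H)$ or $(1-|x|^2)/2$. Take $\xi=\nabla q/(q+\varepsilon)$ with $\varepsilon>0$. On $\overline\Omega$,
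$$Q\xi=\frac{2\Delta q}{q+\varepsilon}-\frac{|\nabla q|^2}{(q+\varepsilon)^2}\le-\varepsilon^{-2}\mathbf 1_{\{q=0\}}.$$
So $\mu\{q=0\}\le4\lambda\varepsilon^2$ for every $\varepsilon$, and hence $\mu(\partial\Omega)=0$.

Next take $\xi=\psi_a+\varepsilon\eta$, where $\varepsilon\in\mathbb R$ and $\eta$ is a smooth field with compact support in $\Omega$. Letting $a\to0$ in (9), we find
$$2\varepsilon\int\bigl(\operatorname{div}\eta+(\psi|\eta)\bigr)\,d\mu+\varepsilon^2\int|\eta|^2d\mu\ge0.$$
The coefficient of $\varepsilon$ must vanish, that is, $\int v^{-2}\operatorname{div}(v^2\eta)\,d\mu=0$. As $v^2\eta$ is an arbitrary test field, the distribution $v^{-2}\mu$ has zero gradient on the connected set $\Omega$. So $\mu$ is a multiple of $g_\Omega\,dx$, and both measures have mass one. $\square$

*Remark.* – Our normalization is the one used in the proof of Theorem 2.2 of [10]. Formula (9) of that paper is printed with $(k|x|)^{-\nu}$ in place of $|x|^{-\nu}$. With that convention, $c_\Omega$ must be multiplied by $k^{2\nu}$.

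*Remark.* – The four constraints singled out in [10] correspond to the following data.

| Chamber | $\Pi(x)$ | $N$ | Exponents |
|---|---|---|---|
| $x_1>0$ | $x_1$ | $1$ | $1,0,\dots,0$ |
| $x_1,\dots,x_n>0$ | $x_1\cdots x_n$ | $n$ | $1,\dots,1$ |
| $x_1>\dots>x_n$ | $2^{-n(n-1)/4}\prod_{i<j}(x_i-x_j)$ | $n(n-1)/2$ | $0,1,\dots,n-1$ |
| $x_1>\dots>x_n>0$ | $2^{-n(n-1)/2}\prod_ix_i\prod_{i<j}(x_i^2-x_j^2)$ | $n^2$ | $1,3,\dots,2n-1$ |

## 3. Explicit asymptotically minimax estimators

Letting $a\to0$ slowly in the proof of Theorem 2.2(ii) already produces estimators $\delta_t^*$ with
$$\sup_{\omega\in t\overline\Omega}\bigl|R(\delta_t^*,\omega)-n+4\lambda t^{-2}\bigr|=o(t^{-2}). \tag{10}$$
To obtain explicit ones we follow the scheme of [3] and [10]. We put
$$\delta_t^*(x)=x+\frac1{(1+a)t}\,\xi_t\bigl(T_a(x/t)\bigr), \tag{11}$$
where $a=a(t)$ and $\xi_t$ is a version of $\psi$ without poles. Fix $h$ with $0<h\le\operatorname{dist}(x_0,\partial\Omega)$, and write $\beta=tah/2$. We consider two choices. The first is in closed form, and the second is that of [10, Theorem 3.1].

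(a) Take $a=t^{-1/2}$ and $\xi_t=\nabla\log\bigl(v^2+e^{-\sqrt t}\bigr)$, with $v$ given by its formula on all of $\mathbb R^n$.

(b) Take $a\to0$ with $ta\to\infty$, and take $b=b(t)$ with $0<b<ah/(2+2a)$ and $b^{-4}P(|Z|>\beta)\to0$. Write
$$\psi(y)=2\varphi_0(|y|)\frac y{|y|}+2\sum_H\varphi\bigl((y|e_H)\bigr)e_H,\qquad\varphi_0=\frac{f'}f,\quad\varphi(r)=\frac1r.$$
Define $\xi_t$ by the same formula, with $\varphi_0$ continued to the right of $1-b$, and $\varphi$ to the left of $b$, by their tangent lines.

**THEOREM 3.1.** – *With either choice* (a) *or* (b), *the estimator* (11) *satisfies* (10).

*Proof.* – Let $\Omega_a$ be the set of points of $\Omega$ at distance at least $ah/(2+2a)$ from $\partial\Omega$. We claim that there are numbers $L_t\ge1$ such that
$$\sup_{\Omega_a}|Q\xi_t+4\lambda|\to0,\qquad|\xi_t(y)|^2+|\nabla\xi_t(y)|\le cL_t(1+|y|^2),\qquad L_tP(|Z|>\beta)\to0. \tag{12}$$

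In case (a), put $\varepsilon=e^{-\sqrt t}$ and $L_t=1/\varepsilon$. The functions $f,f',f''$ are $O(r^{-\nu-1/2})$ at infinity, and $\nu+\frac12\ge N$. So $v$ and its first two derivatives are bounded, which gives the second assertion. The third holds because $P(|Z|>h\sqrt t/2)$ decays exponentially in $t$. Finally, $\Delta v=-\lambda v$ gives
$$Q\xi_t+4\lambda=4\varepsilon\,\frac{\lambda(v^2+\varepsilon)+|\nabla v|^2}{(v^2+\varepsilon)^2}.$$
Since the zero $k$ of $J_\nu$ is simple, $v\ge ca^{N+1}$ on $\Omega_a$. The first assertion follows.

In case (b), we have $\xi_t=\psi$ near $\Omega_a$, so the first assertion follows from (6). The poles of $\varphi_0$ at $1$ and of $\varphi$ at $0$ are simple, so the modified functions have slopes $O(b^{-2})$. This gives the second assertion with $L_t=b^{-4}$. The third holds by hypothesis.

Now let $\theta\in\overline\Omega$ and $Y=T_a(\theta+Z/t)$. By (7),
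$$t^2\bigl(R(\delta_t^*,t\theta)-n\bigr)=(1+a)^{-2}E\,(Q\xi_t)(Y).$$
By convexity, $T_a$ maps the open ball of radius $ah$ about $\theta$ into $\Omega$. Hence $Y\in\Omega_a$ whenever $|Z|\le\beta$. Thus (12) gives, uniformly in $\theta$,
$$E\bigl|(Q\xi_t)(Y)+4\lambda\bigr|\le o(1)+cL_t\,E\bigl[(1+|Z|^2/t^2)\mathbf 1_{\{|Z|>\beta\}}\bigr].$$
By l'Hôpital's rule, $E[|Z|^2\mathbf 1_{\{|Z|>\beta\}}]\sim\beta^2P(|Z|>\beta)$ as $\beta\to\infty$. Since $\beta/t\to0$, the last term is $O(L_tP(|Z|>\beta))=o(1)$. $\square$

*Remark.* – With $u$, $k$ and $a_t$ as in Section 3 of [10] (where $k$ is not a Bessel zero), choice (b) corresponds to $x_0=ku/(k+1)$, $h=1/(k+1)$ and $a=(k+1)a_t$. The shift printed as $a_tku$ in formula (17) there should be read as $ta_tku$, as the definition of the domain $\Omega^{(t)}$ in that paper requires.
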